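# Strong Hebbian plasticity removes the fine-tuning of dissipative solitons in a feed-forward network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grytskyy, Diesmann and Helias found, in a diffusion approximation, that a plastic feed-forward network reproduces activity bumps of arbitrary width only if its parameters are tuned exactly, whatever the learning rate. We study their network (one spatial dimension, logistic gain, $K$ inputs per neuron) without this approximation. For large $K$ we analyze the length $\Delta_K$ of the interval of bias inputs for which the edge of a bump can stay in place. It is governed by one number, the gain $\sigma$ of the Hebbian feedback at the edge. For $\sigma<1$ the interval is exponentially small in $K$. For $\sigma=1$ its length is asymptotically proportional to $K^{-4/3}$. For $\sigma>1$ it does not shrink to zero, and every pattern of sufficiently wide bumps and gaps is a stable state. All three regimes occur for every logistic gain with positive threshold. We prove an explicit finite-size scaling law at the transition and the exact asymptotics of $\Delta_K$ close to it on the side $\sigma<1$.

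## Introduction

Networks that hold a graded quantity, such as the width of an activity bump, usually need precisely tuned parameters [2]. A known remedy is to give single neurons or dendrites a bistability of their own [3–5]. Grytskyy, Diesmann and Helias [1] met this problem in a feed-forward network with Hebbian synapses, which they reduced to an equation of reaction-diffusion type. Its self-reproducing bumps, or dissipative solitons, consist of a plateau of arbitrary width between two wings. They exist only if an equal-area condition holds exactly. The authors concluded that fine-tuning is necessary, in line with the simulations in [6], and that plastic and static synapses behave qualitatively alike. This leaves open how precise the tuning has to be in the network itself, and whether learning can relax it.

The question concerns the pinning of fronts. Lattices can pin fronts over an interval of parameters [7], and such effects of discreteness are typically exponentially small near a continuum limit [8]. Their exact size is usually computed formally [9], and proofs such as [10] are rare. For static synapses our equation is that of a chain of Curie–Weiss models. An interval exponentially small in the coupling range was derived for it, not entirely rigorously, in [11]. A rigorous bound of order $1/K$ for related recursions is given in [12].

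In a continuum, nonlocal equations pin fronts that have a jump, which occurs when the local kinetics is bistable by itself [13–15]. This is the closest earlier work to our strongly plastic regime. Stable states of prescribed shape [14] and the opening of a pinning region at a critical coupling [15] have counterparts below. That Hebbian plasticity acts as an effective self-coupling is known from random networks [16].

Here we show that the learning rule of [1] produces such a bistability once it is strong enough, although the neurons have none. The network then passes through a transition, absent from the diffusion approximation, beyond which fine-tuning is unnecessary. We give an exact criterion for the transition, prove the scaling law that connects lattice pinning with continuum pinning, and determine the exponentially small interval near the transition, including its prefactor. Both laws follow from an exact version of the equal-area condition, obtained by refining the shift argument of [12]. We also use the ordering of minimizers [17], the sliding method [18], and Nussbaum's argument for analyticity [19].

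## Results

### Model definition

Each layer is a copy of $\mathbb Z$. Neuron $j$ receives the rates $r_i$ of the $K=2m+1$ neurons of the previous layer with $|i-j|\le m$. Its input is $u_j=h+\sum_i w_{ji}r_i$ and its rate is $f(u_j)$, where
$$f(u)=\frac{A}{1+e^{-\beta(u-\theta)}}-\frac{A}{1+e^{\beta\theta}},\qquad \dot w_{ji}=-\alpha(w_{ji}-w_0)+\gamma\, r_i f(u_j),$$
with $A,\beta,\theta,\alpha,w_0>0$ and $\gamma\ge0$. This is the model of [1] with a uniform bias $h$, which measures the detuning. We fix the gain $f$ and put
$$w=Kw_0,\qquad \kappa=K\gamma/\alpha,\qquad \delta=2/K .$$
With $g=f^{-1}$ and $r_c=f(\theta)$,
$$g(r_c+z)=\theta+\tfrac2\beta\operatorname{artanh}\tfrac{2z}{A}=\theta+g_1z+g_3z^3+O(z^5),\qquad g_1=\tfrac{4}{A\beta},\quad g_3=\tfrac{16}{3A^3\beta}.$$
A neuron is *active* if its rate exceeds $r_c$.

Let $(\mathsf Mr)_j=K^{-1}\sum_{|i-j|\le m}r_i$. For fixed presynaptic rates, learning gives
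$$\dot u_j=-\alpha\,[u_j-h-w(\mathsf Mr)_j-\kappa f(u_j)(\mathsf Mr^2)_j].$$
A profile therefore reproduces itself at synaptic equilibrium if
$$\mathcal N(r)_j:=g(r_j)-w(\mathsf Mr)_j-\kappa r_j(\mathsf Mr^2)_j=h\quad\text{for all }j. \tag{1}$$
The derivative of $\mathcal N$ is
$$(\mathcal N'(r)\varphi)_j=d_j\varphi_j-\frac1K\sum_{|i-j|\le m}(w+2\kappa r_ir_j)\varphi_i,\qquad d_j=g'(r_j)-\kappa(\mathsf Mr^2)_j. \tag{2}$$
If $d_j>0$, the synaptic equilibrium of neuron $j$ is attracting. A small perturbation $\varphi$ of one layer then changes this neuron's rate, to first order, by $(Kd_j)^{-1}\sum_i(w+2\kappa r_ir_j)\varphi_i$. We call a solution *stable* if $\inf d_j>0$ and this linear map is a contraction in a norm equivalent to the supremum norm $\|\cdot\|$.

**The critical line.** Let $G(r)=\int_0^rg$, $Q(r)=G(r)-wr^2/2-\kappa r^4/4$ and $q=Q'$. The network is critical in the sense of [1] if $Q\ge0$ for $r\ge0$ and $Q(r_+)=0$ for some $r_+>0$. We have
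$$Q(r)=r^2\,[H(r^2)-w/2-\kappa r^2/4],\qquad H(y)=\int_0^1(1-t)\,g'(t\sqrt y)\,dt .$$
The second derivative of $y\mapsto g'(\sqrt y)$ is $(rg'''-g'')/4r^3$ at $r=\sqrt y$. It is positive, because $g'''>0$, $g''\le0$ for $r\le r_c$, and $g''\le(r-r_c)g'''$ for $r\ge r_c$. So $H''>0$, and criticality means that the line $w/2+\kappa y/4$ is tangent to $H$ at $r_+^2$. Equivalently,
$$\kappa=\frac{2r_+g(r_+)-4G(r_+)}{r_+^4},\qquad w=\frac{4G(r_+)-r_+g(r_+)}{r_+^2}.$$
By symmetry $\kappa=0$ at $r_+=2r_c$. As $r_+$ grows, $\kappa$ increases and $w$ decreases. It reaches $0$ because $g$ diverges while $G$ stays bounded. Thus the critical networks form one analytic curve, parametrized by $\kappa\in[0,\kappa_{\max})$, with $w\to0$ at $\kappa_{\max}$. On it, $Q>0$ in $(0,r_+)$ and $q'(0),q'(r_+)>0$. From now on $w$ and $r_+$ are these functions of $\kappa$.

**Order properties.** Fix a small $\eta<r_c/2$. Real profiles take values in $I=[-\eta,r_++\eta]$. We consider $|h|\le h_0$, with $h_0$ so small that $q(r)=h$ has roots $r_-(h)$ and $r_+(h)$ within $\eta/2$ of $0$ and $r_+$. The constants $\eta,h_0$ are chosen locally uniformly in $\kappa$, and so that the following hold.

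- **(P1)** $w+2\kappa rr'\ge w/2$ on $I^2$. So $\mathcal N(r)_j$ decreases when rates other than $r_j$ increase, and $r\mapsto r-c(\mathcal N(r)-h)$ preserves order for small $c>0$.
- **(P2)** Suppose the rates in a window, real or complex, are all within $\eta$ of $0$ or all within $\eta$ of $r_+$. Then $\operatorname{Re}d_j\ge d_\pm$ and $|w+2\kappa r_ir_j|\le\vartheta d_\pm$, with constants $d_\pm>0$ and $\vartheta<1$. This follows from $q'(0),q'(r_+)>0$.
- **(P3)** If $\mathcal N(r)\le h$, and $a$ is the supremum of $r$ or its upper limit at one end, then $q(a)\le h$. To see this, apply (P1) at sites where $r_j\to a$. The reversed statement holds for infima and lower limits.

By (P3), every solution lies between $r_-(h)$ and $r_+(h)$. A tail that stays within $\eta$ of $0$ or $r_+$ converges to the corresponding root.

A *front* is a solution of (1) with limits $r_-(h)$ at $-\infty$ and $r_+(h)$ at $+\infty$. A *wing* is a nondecreasing front. A *soliton* is a nonconstant solution tending to $r_-(h)$ at both ends. Let $\mathcal H_K$ be the set of $h\in[-h_0,h_0]$ for which a wing exists. We show below that $\mathcal H_K$ is an interval containing $0$, and that solitons with arbitrarily long plateaus exist throughout its interior. Its length $\Delta_K$ is the *tolerance* of the network.

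### Three regimes of self-reproducing solutions

For a function $R:\mathbb R\to[0,r_+]$ put
$$X_k(x)=\frac12\int_{x-1}^{x+1}R^k,\qquad V_x(r)=G(r)-wX_1(x)\,r-\tfrac\kappa2X_2(x)\,r^2 .$$
The equation $V_x'(R(x))=0$ is the limit of (1) at $h=0$ when the neurons are placed at distance $\delta\to0$.

**Lemma 1.** *There is a nondecreasing $R$ with limits $0$ and $r_+$ such that $R(x)$ minimizes $V_x$ on $[0,r_+]$ for every $x$. It is strictly increasing. With the normalization $R(0-)\le r_c\le R(0+)$, it is unique and continuous on $\mathbb R\setminus\{0\}$.*

We define
$$\sigma(\kappa)=\kappa X_2(0)\max f'=\kappa X_2(0)/g_1 .$$
This is the gain of the loop in which a neuron at the edge raises its rate, thereby strengthens its synapses, and thereby raises its input.

**Theorem 1.** *The function $\sigma$ is continuous on $[0,\kappa_{\max})$. We have $\sigma<1$ if $\kappa r_+^2\le g_1$, hence near $\kappa=0$. We have $\sigma>1$ if $\kappa(\theta-r_cg_1)^2>g_1w^2$, hence near $\kappa_{\max}$. For fixed $\kappa$ and large $K$ the following hold, with positive constants independent of $K$.*

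*(i) If $\sigma<1$, then $\Delta_K\le Ce^{-cK}$, and every soliton with $h\in\mathcal H_K$ has at least $cK^2$ active neurons.*

*(ii) If $\sigma=1$, then $K^{4/3}\Delta_K$ tends to a finite positive limit.*

*(iii) If $\sigma>1$, there are $h_*,n_*>0$ with the following property. Let $S\subset\mathbb Z$ be any set whose runs and gaps all have at least $n_*K$ sites. For every $|h|\le h_*$ there is a stable solution whose set of active neurons is exactly $S$. This remains true for biases $|h_j|\le h_*$ that depend on $j$. In particular $\Delta_K\ge2h_*$.*

We call $\kappa_c$ a *transition point* if $\sigma(\kappa_c)=1$. By Theorem 1 at least one exists. For sequences write $\nabla\zeta_j=\zeta_{j+1}-\zeta_j$ and $\bar\zeta_j=(\zeta_j+\zeta_{j+1})/2$. The scaling function is
$$F(a)=\sup\Big\{\sum_{j\in\mathbb Z}\bar\zeta_j(\nabla\zeta_j)^3:\ \zeta\text{ nondecreasing},\ \ \zeta_j^3-a\zeta_j=\tau+j\ \text{ for some }\tau\in\mathbb R\text{ and all }j\Big\}.$$
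It contains no parameter of the network.

**Theorem 2.** *We have $0<F<\infty$. Let $\kappa_c$ be a transition point, and let*
$$\Lambda_c=\tfrac12\,[R(1)-R(-1)]\,[w+\kappa r_c(R(1)+R(-1))]$$
*be evaluated there. Put $z_K=(2\Lambda_c/g_3K)^{1/3}$. Let $K\to\infty$ and $\kappa\to\kappa_c$ together.*

*(a) If $(\sigma-1)g_1/(g_3z_K^2)\to a\in\mathbb R$, then*
$$\Delta_K\sim\frac{g_3}{r_+}\,z_K^4\,F(a).$$

*(b) If $(\sigma-1)K^{2/3}\to+\infty$, then*
$$\Delta_K\sim\frac{9A}{2\beta r_+}\,(\sigma-1)^2 .$$

**Theorem 3.** *Let $\kappa_c$ be a transition point, and fix $\kappa$ sufficiently close to it with $\sigma(\kappa)<1$. Then $R$ extends holomorphically to a strip $|\operatorname{Im}x|<\rho$. The upper boundary carries a branch point $x_*$, where $R(x)=r_*+b(x-x_*)^{1/2}+O(|x-x_*|)$ with $b\,g''(r_*)\ne0$. As $K\to\infty$,*
$$\Delta_K\sim\frac{2\,|g''(r_*)\,b^3|}{\pi r_+}\;K^{-3/2}\,e^{-\pi\rho K}. \tag{3}$$
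*Moreover, for all $\kappa$ with $\sigma<1$ outside a set of Hausdorff dimension zero, there is $C$ such that $\Delta_K\ge e^{-CK}$ for infinitely many $K$.*

### The wing in the continuum

*Proof of Lemma 1.* **Existence.** On sequences with values in $[0,r_+]$, $\mathcal N$ is the gradient of
$$E(r)=\sum_jQ(r_j)+\frac1K\sum_{i,j:\,|i-j|\le m}\Big[\frac w4(r_i-r_j)^2+\frac\kappa8(r_i^2-r_j^2)^2\Big].$$
This energy satisfies $E(r\wedge r')+E(r\vee r')\le E(r)+E(r')$. Among the sequences equal to $0$ for $j<-n$ and to $r_+$ for $j>n$, it therefore has a least minimizer $r$. For $r'_j=r_{j+1}$ the same inequality shows that $r\wedge r'$ is a minimizer, so $r$ is nondecreasing.

Shift $r$ so that it crosses $r_c$ at the origin, and let $n\to\infty$ along a subsequence. By Fatou's lemma the energy of the limit is at most the infimum over all $n$, which is at most $CK$. Since $Q>0$ in $(0,r_+)$, the limit tends to $0$ and $r_+$. By truncation of the tails, it minimizes $E$ among all sequences with these limits. It solves (1) with $h=0$, since $\mathcal N_j\le0$ where $r_j=0$ and $\mathcal N_j\ge0$ where $r_j=r_+$. So $0\in\mathcal H_K$.

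Each $r_j$ minimizes $t\mapsto G(t)-wt(\mathsf Mr)_j-\frac\kappa2t^2(\mathsf Mr^2)_j$ up to $O(1/K)$. Regard the minimizers as step functions with step $\delta$ and let $K\to\infty$. Helly's theorem gives a limit $R$ with the minimizing property. It has the required limits because $\int Q(R)\le C$, where $C$ is locally uniform in $\kappa$.

**Shape.** Since $V_x'(0)\le0\le V_x'(r_+)$, minimizers are critical points. Consequently, if $X_1$ increases strictly and $X_2$ does not decrease, every new minimizer strictly exceeds every old one. If $R$ were constant on an interval, $X_1$ would thus be constant there. Then $R$ would be constant on the interval enlarged by $1$ on each side, and eventually everywhere. So $R$ is strictly increasing.

The function $V_x''=g'-\kappa X_2(x)$ decreases up to $r_c$ and increases afterwards. Two distinct minimizers must therefore lie on opposite sides of $r_c$. As $R(x\pm)$ are minimizers, $R$ can jump only at $0$.

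**Uniqueness.** Let $\tilde R$ be another such function and $\tilde R_t=\tilde R(\cdot+t)$. Choose $y$ so that $R$ is within $\eta$ of its limits for $|x|\ge y-1$. Suppose $R\le\tilde R_t$ on $[-y,y]$. Apply (P1) and (P2) to $R$ and $R\wedge\tilde R_t$ at the points where they differ. This gives $\sup(R-\tilde R_t)^+\le\vartheta\sup(R-\tilde R_t)^+$, so $R\le\tilde R_t$ everywhere.

This order holds for large $t$. Let $t$ be the infimum of such shifts. On the open set where $X_1<\tilde X_1(\cdot+t)$ we have $R<\tilde R_t$, so the set contains its own $1$-neighborhood. If it were nonempty, both inequalities $X_k<\tilde X_k(\cdot+t)$ would hold everywhere. They would persist on $[-y,y]$ for a smaller $t$, contradicting minimality. Hence $R=\tilde R_t$ almost everywhere. ∎

Helly's theorem, the bound on $\int Q(R)$ and uniqueness show that $R$ depends continuously on $\kappa$ at every $x\ne0$. So $\sigma$ is continuous. The convergence of $R$ is uniform when the limit is continuous.

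Put $D(x)=V_x''(R(x))\ge0$. If $D(x)=0$, minimality forces $g''(R(x))=0$, that is $R(x)=r_c$. Together with (P2), this shows that $D$ is bounded away from zero outside any neighborhood of $0$. At the origin $V_0''=g'-\sigma g_1$, which gives two cases.

- If $\sigma\le1$, then $V_0$ is strictly convex, $R$ is continuous, and $D(0)=(1-\sigma)g_1$.
- If $\sigma>1$, then $r_c$ is not a minimizer. So $R(0-)<r_c<R(0+)$ and $\inf D>0$.

Let $T(x)=wX_1(x)+\kappa r_cX_2(x)-\theta$. Then $V_x(r_c+z)+T(x)z$ is even in $z$, and
$$T(0)=0. \tag{4}$$
For continuous $R$ this is the equation $V_0'(r_c)=0$. Otherwise the two wells of $V_0$ have equal depth. Their difference in depth is strictly monotone in $T$ and vanishes at $T=0$, which gives (4) again.

The two criteria of Theorem 1 follow. The first holds because $X_2(0)<r_+^2$. For the second, suppose $\sigma\le1$ and $\kappa>0$. Then $X_1(0)^2\le X_2(0)\le g_1/\kappa$, and (4) gives $\theta-r_cg_1\le w\sqrt{g_1/\kappa}$. The left side is positive because $g$ is strictly concave on $[0,r_c]$.

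Differentiating $V_x'(R)=0$ gives $DR'=\Lambda$ almost everywhere, where
$$\Lambda(x)=\tfrac12\,[R(x+1)-R(x-1)]\,[w+\kappa R(x)(R(x+1)+R(x-1))]>0. \tag{5}$$
Define
$$(Lv)(x)=\frac12\int_{x-1}^{x+1}\frac{w+2\kappa R(x)R(x')}{D(x')}\,v(x')\,dx' .$$
The weight $1/D=R'/\Lambda$ is locally integrable even for $\sigma=1$. By (P2), $L1\le\vartheta$ outside a bounded interval. Writing the differences in (5) as integrals of $dR$ gives
$$L\Lambda=\Lambda\quad(\sigma\le1),\qquad\qquad \Lambda-L\Lambda\ge c\,1_{(-1,1)}\quad(\sigma>1), \tag{6}$$
where the surplus comes from the jump.

### Analysis of global order and an exact balance condition

**Lemma 2.** *If fronts exist at $h'<h''$, then every $h\in(h',h'')$ belongs to $\mathcal H_K$ and admits solitons with arbitrarily long plateaus.*

*Proof.* Let $p',p''$ be the fronts. The sequence $\underline p_j=\sup_{i\le j}p'_i$ is nondecreasing, and $\mathcal N(\underline p)\le h'$ by (P1). Since $r_\pm(h')<r_\pm(h'')$, we can shift $p''$ so that $\underline p\le p''$. Starting from $\underline p$, the iterates of the map in (P1) increase, remain nondecreasing in $j$, and stay below $p''$. Their limit is a wing.

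For solitons, replace the index $j$ by $\min(j,n-j)$ in both barriers. This changes $\mathcal N$ by $o(1)$ as $n\to\infty$, so the same iteration applies. ∎

From now on $x_j=s+j\delta$, and $U^s_j=U(x_j)$ denotes the sampling of a function $U$ with phase $s$.

**Lemma 3.** *Let $U:\mathbb R\to[-\eta/2,r_++\eta/2]$ be uniformly continuous, within $\eta/2$ of $0$ for $x\le-y$, and within $\eta/2$ of $r_+$ for $x\ge y$. Suppose $-h_0\le h_1\le\mathcal N(U^s)\le h_2\le h_0$ for all real $s$.*

*(a) $\mathcal H_K\subset[h_1,h_2]$.*

*(b) Let $\omega=h_2-h_1>0$ be small, and let $p$ be a wing or soliton with $h\in[h_1,h_2]$. Then for some $s$ and all $j$,*
$$(\mathsf M|p-U^s|)_j\le C^{1+|x_j|}\,\omega .$$
*Here $C$ depends on $y$ but not on $K$, and is locally uniform in $\kappa$.*

*Proof.* (a) Let $p$ be a wing with $h>h_2$. The argument for (P3) gives $\sup U<r_+(h)$ and $\limsup_{x\to-\infty}U<r_-(h)$. So $U^s<p$ for very negative $s$. For bounded $s$, the difference $p-U^s$ is uniformly positive outside a finite set of sites. For large $s$ the order fails. Hence for some $s$ we have $U^s\le p$ with equality at a site $j$. Then (P1) gives $h=\mathcal N(p)_j\le\mathcal N(U^s)_j\le h_2$, a contradiction. The case $h<h_1$ is symmetric.

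(b) Put $z=U^s+C_0\omega-p$ with a large constant $C_0$. By (P3), $z>0$ for large $s$, and $z$ is uniformly positive in the far tails for bounded $s$. Also $\sup p>\eta$, since otherwise $p$ would be constant. We can therefore decrease $s$ until $z\ge0$ and $z_{j_0}=0$ for some $j_0$. There $\mathcal N(U^s+C_0\omega)_{j_0}\le h$.

If $|x_{j_0}|>y+1$, then (P2) would make this quantity at least $h_1+cC_0\omega>h$. So $|x_{j_0}|\le y+1$. Integrating (2) between $p$ and $p+z$ gives
$$(\mathsf Mz)_j\le C(z_j+\omega)\quad\text{for all }j .$$
On either side of any $j$, some site $j'$ with $m/2\le|j'-j|\le m$ has $z_{j'}\le C(\mathsf Mz)_j$. Iterating in both directions from $j_0$, we obtain windows that cover $\mathbb Z$, with $\mathsf Mz\le C^{n+1}\omega$ on the $n$th. ∎

The next lemma is the exact form of the condition $Q(r_+)=0$ of [1]. We allow complex solutions, with values in a small convex neighborhood of $I$.

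**Lemma 4.** *Let $p$ solve (1), with its left tail within $\eta$ of $0$ and its right tail within $\eta$ of $r_+$. Then $\nabla p$ decays geometrically from window to window in the tails, and the limits $p_\pm$ satisfy*
$$\int_{p_-}^{p_+}(h-q)=\sum_j\Big[\overline{g(p)}_j\nabla p_j-\int_{p_j}^{p_{j+1}}g\Big]-\frac\kappa4\sum_j\nabla(\mathsf Mp^2)_j\,(\nabla p_j)^2 .$$
*In particular,*
$$r_+h+O(|h|^2)=\frac1{12}\sum_jg''(\bar p_j)(\nabla p_j)^3+O\Big(\sum_j|\nabla p_j|^5+\delta\sum_j|\nabla p_j|^2\Big). \tag{7}$$

*Proof.* Both $p$ and its shift solve (1). So (P2) gives $|\nabla p_j|\le\vartheta\max_{|i-j|\le m}|\nabla p_i|$ in the tails.

A sequence $a$ with summable differences and limits $a_\pm$ satisfies
$$\bar a_j=\tfrac12(a_++a_-)+\tfrac12\sum_i\operatorname{sgn}(j-i)\nabla a_i .$$
Since $\mathsf M\operatorname{sgn}$ is odd, it follows that $\sum_j\overline{\mathsf Ma}_j\nabla a_j=\frac12(a_+^2-a_-^2)$.

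Average (1) over $j$ and $j+1$, multiply by $\nabla p_j$, and sum. With $B=\mathsf Mp^2$ we have
$$\overline{pB}\,\nabla p=\tfrac12\bar B\,\nabla(p^2)+\tfrac14\nabla B\,(\nabla p)^2 .$$
The preceding formula for $a=p$ and $a=p^2$ now gives the identity. For (7), use the error of the trapezoidal rule, $\nabla B=O(\delta)$, $p_-=O(|h|)$ and $p_+=r_++O(|h|)$. ∎

### Robust solutions at strong plasticity

*Proof of Theorem 1(iii).* By (6), the function
$$\Lambda-L^n\Lambda=\sum_{k<n}L^k(\Lambda-L\Lambda)$$
is nonnegative. For large $n$ it has a positive lower bound on the interval outside which $L1\le\vartheta$. Put $\psi=c_1+\sum_{k<n}L^k\Lambda$ with a small $c_1>0$. Then
$$\psi-L\psi=c_1(1-L1)+\Lambda-L^n\Lambda$$
has a positive lower bound everywhere. Since $\psi$ is bounded, $L\psi\le\vartheta'\psi$ for some $\vartheta'<1$.

For $S=\emptyset$ or $\mathbb Z$ the argument below applies with a constant profile. For any other $S$, let $\xi_j$ be $\delta$ times the signed distance from $j$ to the nearest edge of $S$. Edges lie at half-integers, and the sign is positive on $S$. Put $r^0_j=R(\xi_j)$.

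The functions $R,D,\psi$ are piecewise continuous with finitely many jumps and have limits at $\pm\infty$. Near an edge, window averages are Riemann sums of the corresponding integrals. Near a midpoint between edges, all functions are close to their limits. Hence $\|\mathcal N(r^0)\|\to0$ as $K,n_*\to\infty$, uniformly in $S$.

For the same reason $d_j-D(\xi_j)\to0$ uniformly, and the matrix $(w+2\kappa r^0_ir^0_j)/Kd_i$, $|i-j|\le m$, has norm at most $\vartheta'+o(1)$ for the norm $\sup_j|v_j|/\psi(\xi_j)$. So $\mathcal N'(r^0)$ has a uniformly bounded inverse. The second derivative of $\mathcal N$ is bounded uniformly in $K$.

The inverse function theorem therefore solves $\mathcal N(p)_j=h_j$ for all $\|h\|\le h_*$, with $\|p-r^0\|\le C(h_*+o(1))$. For small $h_*$ the bounds on $d_j$ and on the matrix persist, so $p$ is stable. Its active set is $S$, because $R$ jumps over a neighborhood of $r_c$. A half-line $S$ gives fronts, and Lemma 2 gives $\Delta_K\ge2h_*$. ∎

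### Solutions near a continuous wing

For $\sigma\le1$ the operator $1-L$ has a kernel. We then prescribe the phase $s$ and treat $h$ as an unknown.

A *trial profile* is a sequence $r^0$ with $V'_{x_j}(r^0_j)=0$ for all $j$. We allow complex $s$ when $R$ extends holomorphically. Put $D_j=V''_{x_j}(r^0_j)$ and
$$e_{k,j}=(\mathsf M(r^0)^k)_j-X_k(x_j)\quad(k=1,2),\qquad \mu=\sup_j\frac{|g''(r_j^0)|+|D_j|^{1/2}}{|D_j|^2}.$$
On $\ell^\infty\times\mathbb C$ define
$$\mathcal B(v,\lambda)=\Big(v-L_Kv-\lambda,\ \ \delta\sum_je^{-x_j^2}v_j\Big),\qquad (L_Kv)_j=\frac1K\sum_{|i-j|\le m}\frac{w+2\kappa r^0_ir^0_j}{D_i}\,v_i .$$
We assume that for some real $x^\circ$, which may depend on the profile,
$$|D_j|\ge c\,\min(1,\ \delta+|\operatorname{Re}x_j-x^\circ|)^{2/3}. \tag{8}$$

**Lemma 5.** *(a) Consider a sequence of trial profiles with $K\to\infty$, $\operatorname{Im}s\to0$ and $\kappa\to\kappa_\infty$, where $\sigma(\kappa_\infty)\le1$. Suppose that (8) holds with a fixed $c$, and that $r^0_j$ and $D_j$ approach the values at $\operatorname{Re}x_j$ of the functions $R$ and $D$ of $\kappa_\infty$, uniformly in $j$. Then eventually $\mathcal B$ is invertible with uniformly bounded inverse.*

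*(b) Suppose that $r^0$ lies in a small neighborhood of $[0,r_+]$, that (8) holds, and that $\|\mathcal B^{-1}\|\le C$. If $\mu\|e\|$ is small enough, then (1) has a solution $p_j=r^0_j+v_j/D_j$ with $\|v\|+|h|\le C'\|e\|$. It is the unique solution in this ball with $\sum_je^{-x_j^2}v_j=0$.*

*Proof.* (a) By (P2), $L_K$ is the sum of a finite-rank operator and a contraction. So $\mathcal B$ has index zero. It suffices to exclude a subsequence with $\|v\|+|\lambda|=1$ and $\mathcal B(v,\lambda)\to0$.

View sequences as step functions of $\operatorname{Re}x_j$. By (8), $1/D_j\to1/D$ in $L^1_{\rm loc}$. Along a subsequence, $\lambda$ converges and $v$ converges weak-$*$. Then $L_Kv$, and hence $v$, converges locally uniformly. The limit is bounded and continuous and satisfies
$$v-Lv=\lambda,\qquad \int e^{-x^2}v=0 .$$

Taking real and imaginary parts and changing signs, we may assume that $v$ is real and $\lambda\le0$. Let $L1\le\vartheta$ outside $[-y,y]$, and put $u=v-c_2\Lambda$ with $c_2=\max_{[-y,y]}v/\Lambda$. By (6), $u\le Lu$. Therefore $\sup u^+\le\vartheta\sup u^+$, and $u\le0$. The function $u$ has a zero, and $u\le Lu$ makes its zero set open. So $u=0$ and $\lambda=0$, and the integral condition gives $v=0$.

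Thus the original sequence tends to zero on $[-y,y]$. Outside, $|v_j|\le\vartheta\|v\|+o(1)$. This contradicts the normalization.

(b) With $\varphi_j=v_j/D_j$, the equations are $\mathcal B(v,h)=(we_1+\kappa r^0e_2+\mathcal R(v),\,0)$, where
$$\mathcal R(v)=-[g(r^0+\varphi)-g(r^0)-g'(r^0)\varphi]+\kappa\varphi e_2+\kappa r^0\mathsf M\varphi^2+\kappa\varphi\,\mathsf M(2r^0\varphi+\varphi^2).$$
We have $\|\varphi\|\le C\mu\|v\|$, and $\mathsf M|\varphi|\le C\|v\|$ by (8). The derivative of the bracket with respect to $v_j$ is at most
$$C\Big(\frac{|g''(r_j^0)|\,|v_j|}{|D_j|^2}+\frac{|v_j|^2}{|D_j|^3}\Big)\le C\big(\mu\|v\|+\mu^2\|v\|^2\big).$$
So $\mathcal R$ has Lipschitz constant $O(\mu\|e\|)$ on the ball, and the contraction principle applies. ∎

### Scaling at the transition

*Proof of Theorem 2.* Write $P(u)=u^3-au$ and $\Sigma(\zeta)=\sum_j\bar\zeta_j(\nabla\zeta_j)^3$. For this cubic, the error of the trapezoidal rule is exactly
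$$\bar\zeta_j(\nabla\zeta_j)^3=2\int_{\zeta_j}^{\zeta_{j+1}}\big(\overline{P(\zeta)}_j-P(u)\big)\,du. \tag{9}$$

**Step 1: the scaling function.** We may take $0\le\tau<1$. The terms of $\Sigma$ are $O(|j|^{-5/3})$, so $F$ is finite. The reflection $\zeta_j\mapsto-\zeta_{-j}$ changes the sign of $\Sigma$. So $\inf\Sigma=-F$, and $F>0$ as soon as $\Sigma$ is not constant.

For $a>0$ take $\tau=0$, with the smallest roots for $j<0$ and the largest for $j>0$. Both values $\zeta_0=\pm\sqrt a$ are allowed, and by (9) the two sums differ by $4\sqrt a$.

For $a\le0$ the sequence is determined by $\tau$, and (9) gives
$$\Sigma=2\int_{\mathbb R}\big(\tfrac12-\{P(u)-\tau\}\big)\,du,$$
where braces denote the fractional part. The first Fourier coefficient in $\tau$ is $(\pi i)^{-1}\int e^{2\pi iP(u)}du$. It is nonzero because the Airy function has no zero on $[0,\infty)$.

**Step 2: scales.** In case (a) put $\epsilon=z_K$. In case (b) put $\epsilon^2=(\sigma-1)g_1/g_3$ and $a=1$. In both cases $\delta=O(\epsilon^3)$ and $\sigma-1=O(\epsilon^2)$. The scaled positions
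$$t_j=\Lambda_cx_j/(g_3\epsilon^3)$$
have spacing $1$ in case (a), and spacing tending to $0$ in case (b). We take $0\le s<\delta$.

By (4), and because $T'(x)\to\Lambda_c$ as $x\to0$ and $\kappa\to\kappa_c$,
$$V_x'(r_c+z)=g_3z^3-(\sigma-1)g_1z-(\Lambda_c+o(1))\,x+O(|z|^5+|xz|). \tag{10}$$
After division by $g_3\epsilon^3$, with $z=\epsilon\zeta$, this converges to $P(\zeta)-t$. The convergence is locally uniform and also holds for the derivative in $\zeta$.

**Step 3: the bias of a front close to $R$.** Suppose that a sequence of fronts satisfies
$$h=O(\epsilon^3),\qquad \|p-R^s\|\to0,\qquad (\mathsf M|p-R^s|)_j=O(\epsilon^3)\ \text{ for }|x_j|\le1. \tag{11}$$
Put $z_j=p_j-r_c=\epsilon\zeta_j$ and $T_j=h+w(\mathsf Mp)_j+\kappa r_c(\mathsf Mp^2)_j-\theta$. Riemann sums of monotone functions have error $O(\delta)$. So for $|x_j|\le1$ we have $T_j=T(x_j)+O(\epsilon^3)$, and (1) reads
$$g_3z_j^3-(\sigma-1)g_1z_j=T_j+O\big(|z_j|^5+|z_j|(\epsilon^3+|x_j|)\big). \tag{12}$$
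Since $\nabla(\mathsf Mp^k)_j=(p^k_{j+m+1}-p^k_{j-m})/K$, we have $\nabla T_j=(\Lambda_c+o(1))\delta$ for $x_j\to0$. Hence, uniformly for bounded $t_j$,
$$P(\zeta_j)=\tau+t_j+o(1), \tag{13}$$
with a bounded $\tau$ independent of $j$.

Subtracting neighboring equations in (1) gives
$$\int_{p_j}^{p_{j+1}}\big(g'(r)-\kappa(\mathsf Mp^2)_j\big)\,dr=O(\delta). \tag{14}$$
Let $n$ be large and $c_3>0$ small. For $|t_j|>n$ and $|x_j|\le c_3$, (12) shows that $z_j$ has the sign of $x_j$ and is of order $|x_j|^{1/3}$. The integrand in (14) is then at least $c|x_j|^{2/3}$, so $|\nabla p_j|\le C\delta|x_j|^{-2/3}$. These sites contribute at most
$$C\sum\delta^3|x_j|^{-5/3}\le Cn^{-2/3}\epsilon^4$$
to the right side of (7).

For $|x_j|>c_3$ the integrand has a positive lower bound. So $\nabla p_j=O(\delta)$, with geometric decay in the tails, and these sites contribute $O(\delta^2)$. If $\zeta$ has bounded variation on $|t_j|\le n$, the errors from the inner sites are $O(\epsilon^5)$. Then (7) becomes
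$$\frac{2r_+h}{g_3\epsilon^4}=\sum_{|t_j|\le n}\bar\zeta_j(\nabla\zeta_j)^3+O(n^{-2/3})+o(1). \tag{15}$$

**Step 4: the upper bound.** Let $U$ equal $R$ outside $[-\delta,\delta]$ and interpolate linearly inside. By (10), $\mathcal N(U^s)=O(\epsilon^3)$ for all $s$. Lemma 3 shows that every sequence of wings satisfies (11). The uniform convergence follows from the convergence of window averages by monotonicity. So (13) and (15) apply.

In case (a), a subsequence of the $\zeta$ converges pointwise to a sequence allowed in the definition of $F(a)$. All limit points of $2r_+h/(g_3\epsilon^4)$ therefore lie in $[-F(a),F(a)]$.

In case (b), a subsequence converges, as a function of $t=\tau+t_j$, to a nondecreasing solution of $\zeta^3-\zeta=t$. The middle root decreases with $t$. So this function jumps once, at some $|t_0|\le2/\sqrt{27}$, from the smallest root $\zeta_-$ to the largest root $\zeta_+$. By (9) and (13), the sum in (15) tends to
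$$2\int_{\zeta_-}^{\zeta_+}\big(t_0-P(u)\big)\,du. \tag{16}$$
This increases with $t_0$, from $-3/2$ to $3/2$.

**Step 5: the lower bound.** In case (a), choose a sequence $\zeta$ with $\Sigma(\zeta)$ close to $F(a)$. By monotonicity, at most one $\zeta_j$ is a multiple root. A small change of $\tau$ in the appropriate direction makes all roots simple and changes $\Sigma$ little. Take $s=\tau\delta$. In case (b), choose $t_0<2/\sqrt{27}$ close to this bound. Prescribe the smallest root for $t_j\le t_0$ and the largest for $t_j>t_0$.

By (10) there is a trial profile that equals $R(x_j)$ for large $|t_j|$ and follows the prescribed roots, up to $o(\epsilon)$, for bounded $t_j$. It satisfies
$$|D_j|\ge c\min(1,\ \epsilon^2+|x_j|^{2/3}),\qquad |g''(r^0_j)|\le C|D_j|^{1/2}.$$
So (8) holds and $\mu=O(\epsilon^{-3})$.

The sites where $r^0_j\ne R(x_j)$ contribute $O(\epsilon^4)$ to $e$. The error of the midpoint rule for $R$ and $R^2$ is $o(\delta)$. Indeed, a neighborhood of $0$ contributes at most $C\delta$ times the oscillation of $R$ on it. Outside it, $R'=\Lambda/D$ converges uniformly to a uniformly continuous function. Hence $\|e\|=o(\epsilon^3)$.

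Lemma 5 gives a front with $\|p-r^0\|=o(\epsilon)$ that satisfies (11). In case (b), (14) gives $\nabla\zeta_j=O(\delta/\epsilon^3)$ away from the prescribed jump, so the variation is bounded. By (15), $2r_+h/(g_3\epsilon^4)$ tends to $\Sigma(\zeta)$ in case (a) and to (16) in case (b). The reflected choice of roots gives the opposite value, and Lemma 2 fills the interval between them.

Thus $r_+\Delta_K/(g_3\epsilon^4)$ tends to $F(a)$ in case (a) and to $3/2$ in case (b). Since $g_1^2/g_3=3A/\beta$, the theorem follows. ∎

Theorem 1(ii) is the case $\kappa=\kappa_c$, $a=0$.

### Solutions below the transition

**Lemma 6.** *If $\sigma<1$, then $R$ is bounded and holomorphic in a strip around $\mathbb R$. If in addition $\kappa$ is close to a transition point $\kappa_c$, then $R$ has the strip and the branch point described in Theorem 3, and $x_*\to0$ as $\kappa\to\kappa_c$. With $\ell(x)=\min(1,|x-x_*|,|x-\bar x_*|)$, we have on the closed strip*
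$$|D|\ge c\,\ell^{2/3},\qquad |D|\ge c_\kappa\,\ell^{1/2}, \tag{17}$$
*where $c$ does not depend on $\kappa$.*

Here and in the proof, a bar denotes complex conjugation.

*Proof.* Put $R_n(t)=R(t+n)$ and $Y_n(t)=X_2(t+n)$. By (5),
$$R_n'=\Lambda_n/D_n,\qquad Y_n'=\tfrac12(R_{n+1}^2-R_{n-1}^2),\qquad D_n=g'(R_n)-\kappa Y_n ,$$
where $\Lambda_n$ is a polynomial in $R_{n-1},R_n,R_{n+1}$. This is an autonomous differential equation in $\ell^\infty$, holomorphic where $\inf_n|D_n|>0$. Cauchy's existence theorem gives the first claim. For real $t$ at a fixed distance from $\mathbb Z$, the radius of existence and a lower bound for $|D|$ are uniform as $\kappa\to\kappa_c$.

Near $t=0$ only $D_0$ becomes small, while $\Lambda_0\ge c$. Take $r=R_0$ as the independent variable, so that $dt/dr=D_0/\Lambda_0$. The new system no longer contains $1/D_0$. Its solution, including $t(r)$, is holomorphic on a fixed disc around $r_c$ and converges as $\kappa\to\kappa_c$. In the limit, $D_0(r_c)=0$ and $dD_0/dr=g''(r)+O(|D_0|)$. Hence $D_0\sim3g_3(r-r_c)^2$, and $t$ has a zero of order exactly three.

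By Rouché's theorem, for $\kappa$ near $\kappa_c$ the function $t$ is a threefold branched covering of a fixed small disc. Its two critical points tend to $r_c$. They are not real, because $D>0$ on $\mathbb R$. So they are simple and conjugate, say $r_*$ and $\bar r_*$ with $\operatorname{Im}r_*>0$, and
$$t'(r)=(r-r_*)(r-\bar r_*)\,k(r),$$
where $k$ is close to a positive constant near $r_c$.

Put $x_*=t(r_*)$. Along the vertical segment from $\operatorname{Re}r_*$ to $r_*$, $\operatorname{Im}t$ increases from $0$ to $\rho=\operatorname{Im}x_*>0$. The part of the disc with $|\operatorname{Im}t|<\rho$ is simply connected and contains no critical value. So the real inverse branch $R$ continues to it, and by following the segment we see that $R\to r_*$ at $x_*$. This gives the square-root expansion with $b\ne0$. Also $g''(r_*)\ne0$, since $r_*$ is close to but different from $r_c$.

The functions $R_n$ provide the continuation near the other integers. As $\rho\to0$, these pieces and the regular discs cover the strip.

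Near the origin $D=\Lambda_0t'$, which gives the second bound in (17). For the first, suppose that $r$ is at least as close to $r_*$ as to $\bar r_*$. Integration of $t'$ gives
$$|t(r)-x_*|\le C|r-r_*|^2|r-\bar r_*|\le C|t'(r)|^{3/2}.$$
The other case is symmetric. ∎

*Proof of Theorem 1(i).* Use the trial profiles $r^0=R^s$. By Lemma 5(a), there is $y_0>0$ such that $\mathcal B^{-1}$ is uniformly bounded for $|\operatorname{Im}s|\le y_0$ and large $K$. Here $\mu=O(1)$ and $\|e\|=O(\delta)$.

Lemma 5(b) gives solutions $(p(s),h(s))$. They are holomorphic in $s$, as uniform limits of the iterates of the contraction. By uniqueness they are real for real $s$, and
$$p_j(s+\delta)=p_{j+1}(s),\qquad h(s+\delta)=h(s).$$
Lemma 3(a) with $U(s)=p_0(s)$ and Lemma 2 give
$$\Delta_K=\max_{s\in\mathbb R}h(s)-\min_{s\in\mathbb R}h(s). \tag{18}$$
Shifting the contour shows that the Fourier coefficients $\hat h_n=\delta^{-1}\int_0^\delta h(s)e^{2\pi ins/\delta}ds$ satisfy $|\hat h_n|\le Ce^{-\pi|n|y_0K}$. This bounds $\Delta_K$.

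For a soliton with $h\in\mathcal H_K$, apply Lemma 3(b) with $\omega=Ce^{-cK}$. In every window with $y+1\le x_j\le c'K$, at least half of the neurons are active. These windows cover a number of neurons of order $K^2$. ∎

*Proof of Theorem 3.* Use $r^0=R^s$ with $|\operatorname{Im}s|\le\rho-\delta$. The first bound in (17) implies (8). With $R'=\Lambda/D$ it also gives $|R(x)-R(\operatorname{Re}x)|\le C\rho^{1/3}$. Lemma 5(a), applied to sequences with $\kappa\to\kappa_c$, therefore bounds $\mathcal B^{-1}$ uniformly for $\kappa$ close to $\kappa_c$, large $K$, and all these $s$.

Fix such a $\kappa$. The second bound in (17) gives $\mu=O(1/\delta)$ and $R'=O(\ell^{-1/2})$. Away from $x_*$ and $\bar x_*$ the function $R'$ is uniformly continuous. So $\|e\|=o(\delta)$, uniformly in $s$, as in Step 5 above. Lemma 5(b) gives a holomorphic family $(p(s),h(s))$ on $|\operatorname{Im}s|\le\rho-\delta$. It satisfies (18) and
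$$p_j-R(x_j)=o(\delta)\,\ell(x_j)^{-1/2},\qquad h=o(\delta).$$

Take $s=x_*+\delta\tau$ with $\tau\in[0,1]-i$. Then $|\nabla p_j|\le C\delta\,\ell(x_j)^{-1/2}$, with geometric decay in the tails. For each fixed $j$,
$$\delta^{-1/2}\nabla p_j\to b\,\big(\sqrt{\tau+j+1}-\sqrt{\tau+j}\big).$$
The error terms in (7) are $O(\delta^2|\log\delta|)$. By dominated convergence, uniformly in $\tau$,
$$r_+h(s)=\frac{g''(r_*)b^3}{12}\,\delta^{3/2}\Big[\sum_j\big(\sqrt{\tau+j+1}-\sqrt{\tau+j}\big)^3+o(1)\Big].$$

To extract the first Fourier coefficient, we use
$$\big(\sqrt{t+1}-\sqrt t\big)^3=3\int_0^1\frac{\frac12-u}{\sqrt{t+u}}\,du,\qquad \Big|\int_{\mathbb R-i}\frac{e^{2\pi it}}{\sqrt t}\,dt\Big|=\sqrt2 .$$
The integral of the sum against $e^{2\pi i\tau}$ thus has modulus $3\sqrt2/2\pi$. Since $|e^{2\pi ix_*/\delta}|=e^{-\pi\rho K}$,
$$|\hat h_1|\sim\frac{|g''(r_*)b^3|}{2\pi r_+}\,K^{-3/2}e^{-\pi\rho K}.$$
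For $|n|\ge2$ we have $|\hat h_n|\le Ce^{-\pi|n|(\rho-\delta)K}$, which is negligible. So (18) gives $\Delta_K\sim4|\hat h_1|$, which is (3).

It remains to extend a lower bound to the rest of the regime. Let $Z$ be the set of $\kappa$ with $\sigma<1$ and $K^{-1}\log\Delta_K\to-\infty$. Fix any $\kappa$ with $\sigma<1$. In the proof of Theorem 1(i), keep the trial profiles, but replace the parameters in $\mathcal N$ by $\kappa'$ and $w(\kappa')$, with $\kappa'$ in a small complex disc around $\kappa$. This adds a term whose size and Lipschitz constant are $O(|\kappa'-\kappa|)$. The contraction, now on a fixed small ball, gives a bounded holomorphic function $h(s,\kappa')$ on a disc independent of $K$. For real $\kappa'\ge0$, (18) still holds. The functions
$$u_K(\kappa')=\frac1K\log\max_{s,s'\in\mathbb R}|h(s,\kappa')-h(s',\kappa')|$$
are subharmonic (or identically $-\infty$) and uniformly bounded above.

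We use the following facts of potential theory [20, Chapter 3]. The upper regularization of the upper limit of such a sequence is subharmonic or identically $-\infty$, and it equals the upper limit outside a polar set. A subharmonic function on a disc that is not identically $-\infty$ takes this value only on a polar set. Polar sets have Hausdorff dimension zero.

Consequently, in each disc either all admissible real parameters belong to $Z$, or $Z$ has dimension zero there. Overlapping discs share the same alternative. Every component of $\{\sigma<1\}$ ends on the right at a transition point, and by (3) the set $Z$ is empty near that point. Hence $Z$ has dimension zero. ∎

## Discussion

The condition $Q(r_+)=0$ of [1] is correct beyond the diffusion approximation, in the sense that $h=0$ belongs to $\mathcal H_K$ for every $K$. How precisely it has to be met depends on the plasticity. Static and weakly plastic networks require a precision that is exponential in the number of synapses per neuron. Taking $\alpha=1$, the gain and learning rate used for the stable solution in [1] belong to this regime: there $\kappa=0.99$, all rates are below $0.97$, and $g_1>1.03$.

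For $\sigma>1$ the conclusion changes. Neurons near the edge of a bump have two attracting synaptic states for the same input, and the state they occupy stores the position of the edge. Bumps a bounded number of windows wide then persist with a resolution of one neuron, under detuning and heterogeneous biases of a size independent of $K$. For a steep gain little plasticity is needed. Since $w\le\theta/r_c$, the criterion of Theorem 1 is met at $\kappa=O(1/\beta)$ for fixed $A$ and $\theta$. The diffusion approximation cannot show this regime, because its wing is continuous at every learning rate.

At the transition, the tolerance is set by the neurons whose rates are near the inflection point of the gain. Their input-output relation reduces to a cubic, which is why $F$ contains no network parameters. The critical window has width $K^{-2/3}$ in $\sigma$, and beyond it the tolerance grows as $(\sigma-1)^2$.

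Several questions remain open. We have not shown that $\sigma$ crosses $1$ only once. The asymptotic formula (3) is proved only near a transition point. Elsewhere in that regime we have the upper bound and the weaker lower bound of Theorem 3. The stability in Theorem 1(iii) is local: it shows that a stored pattern persists, but not which stimuli write it into untrained synapses. Finally, the proofs use one spatial dimension, a uniform window and excitatory coupling. Networks with inhibition, proposed in [1] as a next step, lack the order property (P1) and will need other methods.

## References

1. D. Grytskyy, M. Diesmann and M. Helias, *A reaction diffusion-like formalism for plastic neural networks reveals dissipative solitons at criticality*, arXiv:1508.07857.
2. H. S. Seung, Proc. Natl. Acad. Sci. USA **93**, 13339 (1996).
3. M. Camperi and X.-J. Wang, J. Comput. Neurosci. **5**, 383 (1998).
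4. A. A. Koulakov, S. Raghavachari, A. Kepecs and J. E. Lisman, Nat. Neurosci. **5**, 775 (2002).
5. M. S. Goldman, J. H. Levine, G. Major, D. W. Tank and H. S. Seung, Cereb. Cortex **13**, 1185 (2003).
6. S. Kunkel, M. Diesmann and A. Morrison, Front. Comput. Neurosci. **4**, 160 (2011).
7. J. P. Keener, SIAM J. Appl. Math. **47**, 556 (1987).
8. B. Fiedler and J. Scheurle, Mem. Amer. Math. Soc. **119**, no. 570 (1996).
9. J. R. King and S. J. Chapman, Eur. J. Appl. Math. **12**, 433 (2001).
10. V. G. Gelfreich, Commun. Math. Phys. **201**, 155 (1999).
11. S. H. Hassani, N. Macris and R. Urbanke, *Chains of mean field models*, arXiv:1105.0807.
12. A. Yedla, Y.-Y. Jian, P. S. Nguyen and H. D. Pfister, *A simple proof of Maxwell saturation for coupled scalar recursions*, arXiv:1309.7910.
13. P. W. Bates, P. C. Fife, X. Ren and X. Wang, Arch. Ration. Mech. Anal. **138**, 105 (1997).
14. P. W. Bates and A. Chmaj, J. Stat. Phys. **95**, 1119 (1999).
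15. T. Anderson, G. Faye, A. Scheel and D. Stauffer, *Pinning and unpinning in nonlocal systems*, arXiv:1409.3339.
16. D. G. Clark and L. F. Abbott, Phys. Rev. X **14**, 021001 (2024).
17. S. Aubry and P. Y. Le Daeron, Physica D **8**, 381 (1983).
18. H. Berestycki and L. Nirenberg, Bol. Soc. Brasil. Mat. **22**, 1 (1991).
19. R. D. Nussbaum, Michigan Math. J. **20**, 249 (1973).
20. T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995).
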